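# Exact Koopman Dictionaries for Scalar Stochastic Differential Equations: A Bochner Theorem without a Polynomial Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator fitting estimates the parameters of a stochastic differential equation by comparing a data-driven Koopman matrix with the exponential of a generator matrix. Its justification requires a dictionary whose span is invariant for every parameter value. We characterise the one-dimensional models with analytic coefficients and non-vanishing noise that have such dictionaries of arbitrarily large size, assuming that the parameters do more than rescale time. Nothing is assumed about the form of the dictionary. After a local change of variable and a differential transformation, both independent of the parameters, every such model preserves a space of polynomials of finite codimension. For stationary models, with dictionaries in the domain of the generator, we obtain a complete list. It consists of the Ornstein–Uhlenbeck, Cox–Ingersoll–Ross and Jacobi families, and one exceptional class with dictionary $1,x^2,x^3,\dots$.

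## 1. Introduction

Stochastic differential equations (SDEs) are standard models for noisy systems in physics, biology and finance. Their transition densities are rarely explicit, so there is a lasting interest in estimators that avoid the likelihood.

Riseth and Taylor-King [1] proposed such an estimator using the Koopman operator. One fixes a dictionary of observables, computes the matrix of extended dynamic mode decomposition (EDMD) [2, 3], and fits it by the exponential of the generator matrix. They justify this when the span of the dictionary is invariant under the generator $\mathcal L(\theta)$, and they remark that their own dictionaries need not meet this condition. Since $\theta$ is unknown, a single dictionary must be invariant for the whole model.

Invariant dictionaries are a central concern of Koopman methods [4, 5], and it is natural to ask which models have them. For one generator the question is empty, because eigenfunctions will do. For a family, the standard examples are the Pearson diffusions, which have affine drift and quadratic squared volatility and therefore preserve polynomials [6, 7, 8]. Both examples in [1] are of this type. One might hope that better dictionaries would reach quite different models, such as a double well at unknown temperature.

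The classical results assume the form of the dictionary. Bochner [9] and Mazet [10] start from polynomial eigenfunctions of every degree. Gómez-Ullate, Kamran and Milson [11] found new operators by allowing a missing degree. The strongest result in this line is due to García-Ferrero, Gómez-Ullate and Milson [12]: an operator with polynomial eigenfunctions of all but finitely many degrees is a Darboux transform of one of Bochner's. Turbiner's quasi-exactly solvable operators [13] and their classification on spaces of monomials [14] also begin with a given space. Duistermaat and Grünbaum [15] obtain rigidity without polynomials, but from a differential equation in the spectral variable.

We show that polynomials are forced. For analytic scalar models, two non-proportional generators with arbitrarily large common invariant spaces already produce a polynomial structure (Theorem 2.5). For stationary models this leads to an explicit list (Theorem 2.6). To our knowledge neither result was known.

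The proof bounds the growth of the algebra of operators generated by the model, and extracts an algebraic curve from that bound. The passage from quadratic growth to a curve is inspired by Artin and Stafford [16]. Dimension bounds for operators preserving a function space appear in Kamran, Milson and Olver [17].

Section 2 states the results, and Sections 3 and 4 prove them. Section 5 gives examples, and Section 6 discusses what remains open.

## 2. Markov operators and exact dictionaries

### 2.1. The Koopman operator

On an open interval $I$, consider the model

$$dX_t=\beta_\theta(X_t)\,dt+\sqrt{2a_\theta(X_t)}\,dW_t,\qquad \mathcal L(\theta)=a_\theta\partial^2+\beta_\theta\partial ,$$

where $\theta$ ranges over an arbitrary set.

**Assumption 2.1.** The functions $a_\theta>0$ and $\beta_\theta$ are real-analytic on $I$. The operators $\mathcal L(\theta)$ are not all constant multiples of one operator.

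**Definition 2.2.** An *exact dictionary* is a finite-dimensional space $V\subset C^\infty(I)$ with $\mathcal L(\theta)V\subset V$ for all $\theta$.

Sums of exact dictionaries are exact. A model therefore has either a largest exact dictionary or arbitrarily large ones.

**Assumption 2.3 (stationarity).** For every $\theta$, the density $\mu_\theta\propto a_\theta^{-1}\exp\int\beta_\theta/a_\theta$ is integrable. Attainable endpoints are reflecting.

Under this assumption, the generator $\mathcal K(\theta)$ is the non-positive self-adjoint realisation of $\mathcal L(\theta)$ in $L^2(\mu_\theta)$ with zero flux at each endpoint. The Koopman operator at lag $t$ is $e^{t\mathcal K(\theta)}$.

### 2.2. Connection with operator fitting

Let $V$ be a finite-dimensional space of smooth functions in the domain of $\mathcal K=\mathcal K(\theta)$, with orthogonal projection $P_V$. For infinite data generated at $\theta$, the two matrices compared in [1] represent $P_Ve^{t\mathcal K}$ and $e^{tP_V\mathcal K}$ on $V$. A standard convexity argument shows that invariance is necessary for them to agree.

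**Proposition 2.4.** *Under Assumption 2.3, and for any $t>0$, these two operators agree if and only if $\mathcal KV\subset V$.*

*Proof.* Invariance is clearly sufficient. Conversely, let $f\in V$ be a unit eigenvector of $P_V\mathcal K$. Agreement gives $\langle f,e^{t\mathcal K}f\rangle=e^{t\langle f,\mathcal Kf\rangle}$. This is equality in Jensen's inequality for the spectral measure of $f$, so $f$ is an eigenfunction of $\mathcal K$. Such vectors span $V$. ∎

### 2.3. Main results

**Theorem 2.5.** *Under Assumption 2.1, the following are equivalent.*

1. *The model has exact dictionaries of arbitrarily large dimension.*
2. *On a subinterval there are an analytic coordinate $s$, a non-zero analytic differential operator $T$, and a subspace $\mathcal U\subset\mathbb C[s]$ of finite codimension, all independent of $\theta$, such that*
$$T\mathcal L(\theta)=H(\theta)T,$$
*where the differential operators $H(\theta)$ preserve $\mathcal U$ and do not raise degrees.*

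*When these hold, $s$ can be chosen real and such that*

$$\mathcal L(\theta)=Q_\theta\,\partial_s^2+(\ell_\theta+Q_\theta\,\kappa)\,\partial_s. \tag{2.1}$$

*Here $Q_\theta$ and $\ell_\theta$ are polynomials of degree at most two and one, and the function $\kappa$ does not depend on $\theta$.*

**Theorem 2.6.** *Let Assumptions 2.1 and 2.3 hold. The model has arbitrarily large exact dictionaries in the domain of every $\mathcal K(\theta)$ if and only if one analytic change of variable on $I$ places all its generators in one of the following families.*

| Family | Interval | Generator |
|---|---|---|
| Ornstein–Uhlenbeck | $\mathbb R$ | $\theta_1\partial^2+(\theta_2-\theta_3x)\partial$ |
| Cox–Ingersoll–Ross | $(0,\infty)$ | $\theta_1x\partial^2+(\theta_2-\theta_3x)\partial$ |
| Jacobi | $(-1,1)$ | $\theta_1(1-x^2)\partial^2+(\theta_2-\theta_3x)\partial$ |
| Exceptional, with fixed $\epsilon\in[0,1)$ | $(1,1/\epsilon)$ | $\theta_1\big[(x-1)(1-\epsilon x)\partial^2+(\tfrac2x-1-\epsilon)\partial\big]-\theta_2x\partial$ |

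*Here $1/0=\infty$, and the parameters are restricted only by Assumptions 2.1 and 2.3.*

## 3. From invariance to polynomials

Suppose that statement 2 of Theorem 2.5 holds. The preimages under $T$ of the spaces $\{f\in\mathcal U:\deg f\le d\}$ are finite-dimensional and invariant. Each is annihilated by a polynomial in a generator, so its elements extend analytically to $I$. Taking real and imaginary parts gives statement 1.

For the converse, fix an increasing chain of complexified exact dictionaries of unbounded dimension, with union $\mathcal W$. Its elements are analytic. We compute in the field $K$ of meromorphic functions on a small disc centred on $I$. We shrink or move the disc when we need to solve a linear differential equation or extract a root.

Throughout, $\mathbb N=\{0,1,2,\dots\}$. In a local coordinate $x$, a non-zero meromorphic differential operator has the form

$$x^w\,\Pi(x\partial)+\text{terms with higher powers of }x,$$

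where $\Pi\neq0$ is a polynomial. We call $w$ its *shift*. The operator sends $x^\sigma$ to $\Pi(\sigma)x^{\sigma+w}+\cdots$.

### 3.1. Growth of the operator algebra

Let $R$ be the complex unital algebra generated by the $\mathcal L(\theta)$. Let $R_k$ consist of its elements of order at most $k$.

**Lemma 3.1.** $\dim R_k\le (k+1)(k+2)/2$.

*Proof.* Choose a point of $I$ where none of the countably many Wronskians of the chain vanishes. In a member of dimension $N$, the orders of vanishing at this point are $0,\dots,N-1$. If a non-zero $r\in R$ had positive shift, then $\Pi(N-1)=0$ for infinitely many $N$, which is impossible. Hence $r\in R_k$ is determined by its Taylor terms $x^i\partial^j$ with $i\le j\le k$. ∎

Call the model *degenerate* if the second-order coefficients of all elements of $R_2$ are proportional. In that case choose a coordinate $s$ that makes them constant. By Assumption 2.1, $R$ contains a non-zero vector field. The square of any vector field in $R$ lies in $R_2$, so all such fields are constant. Thus $\partial_s\in R$, and $[\partial_s,\mathcal L(\theta)]=\beta_\theta'\partial_s$ is constant. Every drift is affine, and Theorem 2.5 holds with $T=1$ and $\mathcal U=\mathbb C[s]$.

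From now on the model is non-degenerate. Choose real operators

$$L_i=a_i\partial^2+\beta_i\partial+\gamma_i\in R_2,\qquad i=1,2,$$

with $z=a_2/a_1$ non-constant. We call their complex span the *pencil*, and change its basis when convenient.

### 3.2. The curve of symbols

The principal symbols of elements of $R$ span a graded domain $\mathcal A\subset K[\xi]$, with $\dim R_k=\sum_{j\le k}\dim\mathcal A_j$. By a *symbol* we mean a homogeneous element of $\mathcal A$. The algebra is closed under the bracket $\{f,h\}=f_\xi h_x-f_xh_\xi$, for which

$$\{x^i\xi^k,x^j\xi^l\}=(kj-il)\,x^{i+j-1}\xi^{k+l-1}. \tag{3.1}$$

Put $f_i=a_i\xi^2$ for $i=1,2$, and $f_3=\{f_1,f_2\}=2a_1^2z'\xi^3$. Let $F$ be the field of ratios of symbols of equal degree.

Suppose that $h_1/h,\dots,h_n/h\in F$ are linearly independent over $\mathbb C(z)$. Then the products $h_if_3^{e}f_1^jf_2^l$, with $e\in\{0,1\}$, are linearly independent over $\mathbb C$. Consequently

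$$\dim R_k\ge nk^2/4-O(k). \tag{3.2}$$

By Lemma 3.1, $n:=[F:\mathbb C(z)]\le2$. Thus $F$ is the function field of a compact Riemann surface $\mathcal C$. Since $\xi/z'=2f_1^2/f_3$, a symbol of degree $k$ is a meromorphic section of the $k$th power of the tangent bundle of $\mathcal C$.

For $P\in\mathcal C$, put $m_P=\min(\operatorname{ord}_Pf_1,\operatorname{ord}_Pf_2)$. If $\chi$ is the Euler characteristic of $\mathcal C$, then

$$n+\sum_Pm_P=2\chi. \tag{3.3}$$

Call $P$ *ordinary* if the following holds for some $y$ that is a local parameter at $P$ or the square root of one: in the coordinate $y$, all symbols are holomorphic at $y=0$, and some symbol of positive degree is non-zero there.

**Lemma 3.2.** *The surface $\mathcal C$ is a sphere, all $m_P\ge0$, and $\sum m_P=4-n$. Points with $m_P=0$ are ordinary. A point with $m_P=1$ is ordinary unless $n=1$ and every symbol of positive degree vanishes there.*

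*Proof.* Let $e_P\le m_P/2$ be the infimum of $\operatorname{ord}_Pf/\deg f$ over symbols of positive degree. We first show that

$$\frac n2+\sum_P\Big(\frac{m_P}2-e_P\Big)\le1. \tag{3.4}$$

Take finitely many symbols, including $f_1,f_2$, whose ratios of equal degree generate $F$. Let $k$ be a common multiple of their degrees, and let $\mathcal S$ be the span of their products of degree $k$. This linear system maps $\mathcal C$ birationally onto a curve of degree

$$d=k\chi-\sum_P\min_{f\in\mathcal S}\operatorname{ord}_Pf.$$

The Hilbert polynomial gives $\dim\mathcal S^j=dj+O(1)$. There are non-zero symbols of every degree at least two, so $\dim\mathcal A_l\ge ld/k-O(1)$. Lemma 3.1 yields $d/k\le1$. Enlarging the finite set and using (3.3) proves (3.4).

Suppose that $m=m_P<0$, and let $f$ be a symbol of the pencil with order $m$. If $h$ has order $i$ and degree $l$, the leading coefficient of $\{f,h\}$ is proportional to $2i-ml$. Each bracket with $f$ decreases this quantity by $2-m\ge3$. A local parameter is a ratio of two symbols, whose orders differ by one. For at least one of them, $2i-ml$ is not divisible by $2-m$. Its iterated brackets then never lose their leading terms, so $e_P\le m-1$. This contradicts (3.4).

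Thus all $m_P\ge0$, and (3.3) gives $\chi=2$.

If $m_P=0$ and some symbol has a pole, the same iteration gives $e_P\le-1$, again contradicting (3.4). If $m_P=1$ and $n=2$, then $e_P=1/2$, and $P$ is ordinary in the square root of a local parameter. If $m_P=1$ and $n=1$, then $e_P\ge0$, which gives the last assertion. ∎

In particular, at most one point has $m_P\ge2$.

### 3.3. The first-order terms

Define functions $g$ and $q$ by

$$a_1L_2-a_2L_1=g\,(a_1a_2'-a_1'a_2)\,\partial+q. \tag{3.5}$$

The function $g$ is unchanged by a change of coordinate or of the basis of the pencil. It is also unchanged by a *gauge transformation*, meaning conjugation by a function.

We will use the identity

$$\{vf,h\}+\{f,vh\}=v\{f,h\}+(\operatorname{div}v)\{f,h\}, \tag{3.6}$$

valid for every vector field $v$ in the $(x,\xi)$-plane.

**Lemma 3.3.** *The differential $dg$ is rational on $\mathcal C$ and has no residue at ordinary points. At a non-ordinary point with $m_P=1$, it has at most a simple pole.*

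*Proof.* Let $P$ be ordinary, with coordinate $y$ and non-vanishing symbol $f_0$. Let $\mathcal O\subset F(y)$ be the local ring at $y=0$. Some non-zero symbol of the pencil vanishes there. By (3.1), bracketing it repeatedly with $f_0$ produces a symbol $h$ such that $\{f_0,h\}$ is non-zero at $y=0$.

The algebra $\mathcal A[1/f_0]$ is finitely generated. Indeed, its degree-zero part consists of rational functions with poles in a fixed finite set. That part is a finite module over $\mathbb C[u]$, for any of its elements $u$ that has a pole at every point where poles occur. Each other graded piece is isomorphic to an ideal of the degree-zero part, and the pieces repeat with period $\deg f_0$.

In characteristic zero, the singular locus of an affine variety is stable under derivations [18]. For our surface it is therefore a Poisson subvariety of dimension at most one, on which all brackets vanish. Hence the surface is smooth along the image of $\{y=0,\ \xi\ne0\}$, and $df_0,dh$ form a basis of differentials there. It follows that every derivation from $\mathcal A$ to an $\mathcal O[\xi^{\pm1}]$-module is a vector field in $y,\xi$ with coefficients in that module.

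For $r=\sum r_j\partial_y^j\in R_k$, set

$$\delta(r_k\xi^k)=r_{k-1}\xi^{k-1}\in(K/\mathcal O)[\xi^{\pm1}].$$

All symbols have coefficients in $\mathcal O$. The composition rule therefore shows that $\delta$ is well defined and is a derivation of both the product and the bracket. By homogeneity, $\delta=g_0\xi^{-1}\partial_y+g_1\partial_\xi$ with $g_0,g_1\in K$. Identity (3.6) gives $g_0'\in\mathcal O$.

Also $\beta_i\equiv g_0a_i'+2g_1a_i$ modulo $\mathcal O$, so $g-g_0\in F(y)$. A point with $m_P=0$ now shows that $dg$ is rational. At every ordinary point, $dg$ is a holomorphic differential plus the differential of a meromorphic function of $y$. It therefore has no residue.

For the last assertion, $n=1$. Take $x=z$ vanishing at $P$. Then $f_1=a\xi^2$ and $f_2=xa\xi^2$, where $a$ is a polynomial of degree at most three with a simple zero at $0$. The symbol $f_4=\{f_1,f_3\}=2a'f_1^2$ is a quadratic form in $f_1,f_2$. Let $r$ be $[L_1,[L_1,L_2]]$ minus the corresponding symmetrised form in $L_1,L_2$. Then $r\in R_3$.

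The subprincipal symbol $(r_{k-1}-\frac k2r_k')\xi^{k-1}$ obeys Leibniz's rule for commutators and symmetrised products. For $L_i$ it equals $vf_i$, where $v=(g-1)\xi^{-1}\partial_x+v_1\partial_\xi$ for a suitable function $v_1$. Applying (3.6) twice shows that the third-order symbol of $r$ is

$$g'\xi^{-1}f_4+\{f_1,g'\xi^{-1}f_3\}=2a^2(2ag''+3a'g')\,\xi^3 .$$

If $g'$ has a pole of order $j$, this has order exactly $2-j$. It must vanish at $P$, so $j\le1$. ∎

### 3.4. Rational coefficients

Use $z$ as coordinate and write $a=a_1$. For an invariant space $V$ of dimension $N$, let $D_V$ be the monic operator of order $N$ with kernel $V$. Division of operators gives $D_Vr=r^VD_V$ for $r\in R$. The *Darboux transformation* $r\mapsto r^V$ is an algebra isomorphism that preserves symbols. It replaces $\beta_i$ by $\beta_i+Na_i'$, $g$ by $g+N$, and $\mathcal W$ by $D_V\mathcal W$.

After one such transformation we may assume that

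$$g+j\not\equiv0\quad\text{for every integer }j\ge-1. \tag{3.7}$$

After a gauge transformation we may also assume that $q=0$, so that $L_2=zL_1+ag\,\partial$.

Let $\psi$ be a column vector whose entries form a basis of $V$. Write $L_1\psi=A\psi$ and $L_2\psi=B\psi$. Then

$$ag\,\psi'=(B-zA)\psi, \tag{3.8}$$

and differentiation gives

$$(B-zA)\psi^{(j)}=(ag\psi')^{(j)}+j(L_1\psi)^{(j-1)}. \tag{3.9}$$

In the basis $\psi,\dots,\psi^{(N-1)}$, the matrix $B-zA$ is therefore of Hessenberg form, with superdiagonal entries $a(g+j)$. If $w$ is the Wronskian of $V$, taking traces gives

$$a(g+N-1)\frac{w'}w+\binom N2\beta_1\in F(g). \tag{3.10}$$

By Lemma 3.3, $F(g)$ is a differential field. We use the basic theory of Picard–Vessiot extensions and formal solutions from [19, Chapters 1 and 3].

**Lemma 3.4.** *(a) Every element of $R$ has coefficients in $F(g)$.*

*(b) If $V$ is a finite-dimensional $R$-invariant space in any differential field extension of $F(g)$ with constants $\mathbb C$, then $D_V$ has coefficients in $F(g)$.*

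*Proof.* (a) Take a member of the chain with $N\ge2$. Let $\mathcal E\subset K$ be the Picard–Vessiot field of (3.8) over $F(g)$. By Cramer's rule, $\mathcal E$ contains the coefficients of the second-order generators of $R$. We show that each element $\tau$ of the Galois group fixes $R$.

The map $r\mapsto r^\tau$ preserves symbols and $g$. Put

$$\omega=\frac{\beta_1^\tau-\beta_1}{2a},\qquad \tilde r=e^{\int\omega}\,r^\tau e^{-\int\omega}.$$

Then $\tilde L_i$ and $L_i$ differ only in their zeroth-order terms, and $\tilde L_2-z\tilde L_1=ag(\partial-\omega)$.

Suppose that $\tilde r-r$ has order at most $k-j$ for all $k$ and all $r\in R_k$. Its part of order $k-j$ defines a derivation $\mathcal A\to K[\xi^{\pm1}]$ of the product and the bracket. This extends to the fraction field. By (3.6), it is a divergence-free vector field

$$v\,\xi^{-j}\partial_z+v_1\xi^{1-j}\partial_\xi .$$

For $j=1$ it annihilates $f_1$ and $f_2$, so it is zero. For $j\ge2$ it is the Hamiltonian field of $v\xi^{1-j}/(1-j)$. Conjugation by $1+v\partial^{1-j}/(1-j)$ then removes it. Induction gives a formal pseudo-differential operator

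$$S=1+s_1\partial^{-1}+s_2\partial^{-2}+\cdots,\qquad \tilde rS=Sr .$$

The coefficients of $\partial^0$ and $\partial^{-1}$ in $\tilde L_iS=SL_i$ give

$$\tilde\gamma_i-\gamma_i=-2a_is_1'-a_i's_1,\qquad \big[a_i(s_1'+2s_2-s_1^2)+(\beta_i-a_i')s_1\big]'=0 .$$

The first pair of equations yields $s_1=g\omega$. The second yields $a(g-1)s_1=t_2-zt_1$ for constants $t_1,t_2$. By (3.7), $\omega\in F(g)$.

By (3.10), the logarithmic derivative of $u=\tau w/w$ equals $-N(N-1)\omega/(g+N-1)$. It is thus fixed by $\tau$, and so $\tau^jw$ is a non-zero constant multiple of $u^jw$ for every $j$. On the other hand, $w$ is a polynomial in $\psi$ over $F(g)$, so its conjugates span a finite-dimensional complex vector space. Hence $u$ is algebraic over $\mathbb C$ and is constant.

It follows that $\omega=s_1=0$ and $L_i^\tau=L_i$. Each successive derivation associated with $r^\tau-r$ now annihilates $f_1,f_2$ and vanishes. Thus $r^\tau=r$ for every $r$.

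(b) All entries of the Hessenberg matrix in (3.9) lie in $F(g)$, apart from the coefficients of $D_V$. These enter its last row multiplied by $-a(g+N-1)$. The characteristic polynomial is that of $B-zA$, so it has coefficients in $F$. Since the superdiagonal is non-zero, the cofactors of the last row of the characteristic matrix have degrees $0,\dots,N-1$. The last row is therefore determined by a non-singular linear system over $F(g)$. ∎

**Lemma 3.5.** *The function $g$ belongs to $F$.*

*Proof.* At most one point has $m_P\ge2$. By Lemma 3.3 and the residue theorem, it suffices to exclude a simple pole of $dg$ at a point with $m_P=1$ and $n=1$.

Suppose there is one. Take $x=z$ with $a=x+O(x^2)$, and put $\vartheta=x\partial_x$. Then $g=cy+O(x)$, where $c\neq0$ and $y=\log x+\text{const}$. Expand all coefficients in $\mathbb C(y)((x))$. We have

$$L_2=xL_1+(cy+O(x))\,\vartheta .$$

Let $\mathcal Y$ be the ring of finite sums of terms $y^\sigma(\log y)^kh$, with $\sigma\in\mathbb C$, $k\in\mathbb N$ and $h\in\mathbb C((1/y))$. The *degree* of an element is the largest real part of an exponent of $y$ occurring in it.

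System (3.8) has a formal fundamental matrix $(1+\sum_{j\ge1}x^j\Psi_j)\,y^{B/c}$, with each $\Psi_j$ defined over $\mathbb C((1/y))$. Indeed, the recursion for $\Psi_j$ inverts multiplication by $j$ plus operators that lower degree. By uniqueness of Picard–Vessiot extensions, we may regard $V$ as a subspace of $\mathcal Y[[x]]$. Let $\operatorname{gr}V=\bigoplus_jx^jV_j$ be its space of leading terms.

Write $xL_1=x^{-k}(\Lambda+O(x))$, with $k\ge0$ and $0\ne\Lambda\in\mathbb C(y)[\vartheta]$. If $k>0$, then $\Lambda$ has order at most one. Both $x^{-k-1}\Lambda$ and $x^{-k}\Lambda$ then act nilpotently on $\operatorname{gr}V$, with one-dimensional kernel. The indices $j$ that occur would form a single progression of step $k+1$ and also of step $k$. Hence $k=0$.

Now $\operatorname{gr}V$ is a sum of at most two graded Jordan chains of $x^{-1}\Lambda$. In particular $\dim V_j\le2$, and one chain runs through at least $N/2$ consecutive indices.

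The operator $\Lambda_2=\Lambda+cy\vartheta=\vartheta^2+u\vartheta+v$ preserves each $x^jV_j$. For each index that occurs, it therefore has an eigenfunction $x^jy^\sigma(1+O(1/y))$. Substitution gives $u\,(j+O(1/y))+v=O(1)$. Using two indices, we find that $u=u_0+u_1/y+\cdots$ and $v=v_0+v_1/y+\cdots$. With $\lambda_j=j^2+u_0j+v_0$, we get

$$(\Lambda_2-\lambda_j)\,x^jy^\sigma=x^j\big[\big((2j+u_0)\sigma+u_1j+v_1\big)y^{\sigma-1}+\cdots\big].$$

Thus $(\Lambda_2-\lambda_j)^2=0$ on $x^jV_j$. For large $j$, every non-zero element of $V_j$ consequently has degree $\operatorname{Re}\sigma_j$ or $\operatorname{Re}\sigma_j+1$, where $\sigma_j=-(u_1j+v_1)/(2j+u_0)$. These degrees are bounded independently of $j$ and $V$.

However, $\Lambda=\Lambda_2-cy\vartheta$ raises degree by exactly one on $x^j\mathcal Y$ for $j\ge1$. The Jordan chains therefore have bounded length. This is a contradiction for large $N$. ∎

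### 3.5. Polynomial dictionaries

All coefficients are now rational. Choose a global coordinate $s$ on $\mathcal C$, placing the point with $m_P\ge2$ at infinity if there is one.

**Lemma 3.6.** *After a gauge transformation that keeps the coefficients rational, $\mathcal W$ contains an increasing chain of finite-dimensional invariant spaces of polynomials with infinite-dimensional union $\mathcal U$.*

*Proof.* Let $\Sigma$ consist of infinity, the points with $m_P>0$, and the poles of the coefficients of the pencil. Every element of $\mathcal W$ continues holomorphically along paths that avoid this finite set.

At $P\in\Sigma$, with local parameter $x$, the formal solution space of each $D_V$ splits into $R$-invariant summands according to the exponential factor $e^\Phi$. We claim that only finitely many factors occur along the chain.

Write $L_i=a_i(\partial+b_i)^2+u_i$. For both $i$, each factor satisfies

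$$\Phi'=-b_i\pm\sqrt{(\lambda_i-u_i)/a_i}+O(1/x)$$

for some eigenvalue $\lambda_i$. If $m_P\le2$, one of these expressions is independent of the eigenvalue modulo $O(1/x)$, which proves the claim.

If $m_P=3$, arrange that $a_1,a_2$ have orders $3,4$. Infinitely many factors would require $u_1$ to be holomorphic and $u_2$ to have at most a simple pole. The expression with $i=1$ then makes $\Phi'$ a fixed Laurent polynomial plus a multiple of $x^{-3/2}$. A pole of $u_2$ would produce a term $x^{-5/2}$, so $u_2$ is holomorphic. The fixed coefficient of $x^{-2}$ now determines $\lambda_2$. The claim follows.

We may thus pass to summands of unbounded dimension with a single factor. By Lemma 3.4(b), they are the solution spaces of rational right factors of the $D_V$. They therefore define a new chain in $\mathcal W$, and their exponential factor is unramified. Do this at every point of $\Sigma$, and remove the factors by the exponential of a rational function. Each $D_V$ is then Fuchsian.

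At a finite $P\in\Sigma$ we have $m_P\le1$, so some member $L$ of the pencil has negative shift. All operators $L-\lambda$ have the same leading polynomial $\Pi$, of degree at most two. By the Frobenius recursion, generalised eigenfunctions without an exponential factor have exponents in $\sigma+\mathbb N$, where $\Pi(\sigma)=0$. They contain at most the first power of $\log x$.

The elements with exponents in one class modulo $\mathbb Z$ form an invariant subspace. So do its logarithm-free elements. These account for at least half its dimension, because the coefficient of $\log x$ is again such an element. We can therefore pass to an unbounded chain inside a single space $x^\sigma\mathbb C\{x\}$.

Do this at every finite point of $\Sigma$, and divide by the product of the resulting powers. The remaining functions are entire and solve equations that are Fuchsian at infinity. They are polynomials. ∎

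At infinity, write $r=s^w\Pi(s\partial)+$ lower powers, and call $w$ the *weight* of $r$. Applying $r$ to an element of top degree in each member of the chain shows that every weight is at most zero. Thus $R$ does not raise degrees.

In particular $m_\infty\ge2$, and $a_1,a_2$ are polynomials of degree at most two. Complex conjugation acts on $\mathcal C$, fixing the image of the real interval and this distinguished point. We can therefore take $s$ real.

**Lemma 3.7.** *The space $\mathcal U$ has finite codimension in $\mathbb C[s]$.*

*Proof.* Let $E$ be its infinite set of degrees. If $R$ has an element of weight $-j$, then $e-j\in E$ for all but finitely many $e\in E$. It suffices to show that the negative weights have greatest common divisor one.

Terms of weight zero commute, so $[L_1,L_2]$ has negative weight. Its leading coefficient is $2(a_1a_2'-a_1'a_2)$. If this has degree two, the weight is $-1$. Otherwise, after translating $s$ and changing the basis of the pencil, $(a_1,a_2)$ is $(1,s)$ or $(1,s^2)$.

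*The case $(1,s)$.* Subtract constants so that the weight-zero part of $L_i$ is $\alpha_is\partial$. The weight $-1$ part of $L_2$ contains $s\partial^2$, and that of $L_1$ does not. If $\alpha_1\ne0$ or $\alpha_2=0$, a combination has weight $-1$. Otherwise $L_1$ has weight $-1$ or $-2$. In the latter case $[L_1,L_2]-2\alpha_2L_1$ has weight $-3$.

*The case $(1,s^2)$.* Here $n=2$, and $[L_1,L_2]$ has weight $-1$ or $-2$. Suppose that all weights are even. Then $E$ contains all large integers of one parity.

By Lemma 3.2 all symbols are polynomials in $s$, so a non-zero element of $R_k$ has weight $-2j\ge-k$. Its leading polynomial $\Pi$ has degree at most $k$. It vanishes at every element of $E$ below $2j$, and there are at least $j-O(1)$ of these. Hence

$$\dim R_k\le\sum_{0\le j\le k/2}\big(k-j+O(1)\big)=\tfrac38k^2+O(k).$$

This contradicts (3.2). ∎

**Lemma 3.8.** *Let $r=Q\partial^2+\beta\partial+\gamma$ be meromorphic at $x=0$. Suppose it preserves a space of Laurent series whose set of orders $E$ is bounded below and contains all large integers. Then one of the following holds.*

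1. *$Q$ vanishes at $0$ and $\beta$ is holomorphic there.*
2. *The shift is $-2$ and $Q(0)\neq0$. Moreover $E=(e_0+2\mathbb N)\cup(e_1+2\mathbb N)$, with $e_0$ even and $e_1$ odd, and*
$$\beta=\frac{(1-e_0-e_1)\,Q(0)}x+O(1).$$

*Proof.* If the shift is $-w<0$, then $\Pi$ vanishes at every $e\in E$ with $e-w\notin E$. There is such an $e$ in every class modulo $w$, so $w\le2$. A shift of at least $-1$ gives the first alternative. If $w=2$, there is exactly one such $e$ of each parity, and these are the two roots of $\Pi$. Their sum gives the formula for $\beta$. ∎

*Proof of Theorem 2.5.* Let $T$ be the composition of the Darboux and gauge transformations made above. Lemmas 3.6 and 3.7 give statement 2, with $\mathcal U\subset T\mathcal W$.

For each finite point $P$, let $\nu_P$ count the non-negative integers that are not orders of elements of $\mathcal U$ at $P$. Only finitely many $\nu_P$ are non-zero. Put $\eta=\prod_P(s-P)^{\nu_P}$.

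In the second alternative of Lemma 3.8 we have $e_0+e_1-1=2\nu_P$. Thus, for every transformed operator $Q\partial^2+\beta\partial+\gamma\in R_2$, both $Q$ and $\beta+2Q\eta'/\eta$ have no finite poles. As the weight is at most zero, they are polynomials of degree at most two and one.

Undoing the Darboux transformation changes $\beta$ by a multiple of $Q'$. Undoing the gauges changes it by $Q$ times a fixed function. This proves (2.1). ∎

The proof gives the form (2.1), with the same $\kappa$, for the terms of positive order of *every* element of $R_2$. We use this below.

## 4. Stationary models

We now prove Theorem 2.6. For the first three families, the polynomials of bounded degree are exact dictionaries. For the exceptional class,

$$\mathcal L(\theta)x^j=-\big(\theta_1\epsilon j(j-1)+\theta_2j\big)x^j+\theta_1(1+\epsilon)j(j-2)x^{j-1}-\theta_1j(j-3)x^{j-2}. \tag{4.1}$$

The span of $1,x^2,\dots,x^N$ is therefore exact. With $\alpha=\theta_2/((1-\epsilon)\theta_1)$, the stationary density is

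$$\mu_\theta\propto x^{-2}(x-1)^{-\alpha}(1-\epsilon x)^{\alpha/\epsilon},\qquad-\epsilon<\alpha<1.$$

The last factor means $e^{-\alpha x}$ when $\epsilon=0$. In all four cases the dictionary functions are square-integrable and have zero flux at the endpoints. This proves sufficiency.

For necessity, let $\mathcal W$ be the union of an unbounded chain of exact dictionaries in the domains of the generators. We may assume that $1\in\mathcal W$.

If the model is degenerate, it has constant volatility and affine drift, and $\partial$ preserves $\mathcal W$. At a finite endpoint, the zero-flux condition would force all derivatives of every $f\in\mathcal W$ to vanish. Hence $I=\mathbb R$, and we have the Ornstein–Uhlenbeck family. Otherwise, take $s$, $T$ and $\mathcal U\subset T\mathcal W$ from Section 3.

### 4.1. The volatility

Fix $\theta$, and write $L$, $H$ and $Q$ for $\mathcal L(\theta)$, $H(\theta)$ and $Q_\theta$. Let $y$ be a coordinate on $I$ in which $L$ has leading coefficient one. Then $(ds/dy)^2=Q(s)$, so $d^2s/dy^2=Q'(s)/2$. This linear equation extends $s$ analytically to $I$, possibly with critical points. The identities above continue along $I$.

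Let $q_2$ be the coefficient of $s^2$ in $Q$. The operator $H$ has eigenvalues $q_2j^2+O(j)$ on $\mathcal U$. These are also eigenvalues of $L$ on $\mathcal W$, so $q_2\le0$. Thus $s$ is an affine, quadratic or sinusoidal function of $y$.

**Lemma 4.1.** *At an endpoint of $I$ where $y$ is finite, the limit of $s$ is a root of $Q$.*

*Proof.* Suppose not. Then $s$ is a local coordinate at the endpoint, and the second alternative of Lemma 3.8 applies to $H$ and $\mathcal U$.

On the closure of $\mathcal U$ in the formal power series, each $H-\lambda$ is surjective with two-dimensional kernel, as its action on leading terms shows. That closure therefore contains a full set of generalised eigenfunctions of $H$. They converge, because $H$ has at worst a regular singularity.

Let $p$ be the characteristic polynomial of $L$ on $\ker T$, and write $p(L)=T^\sharp T$. Then $TT^\sharp=p(H)$ and $LT^\sharp=T^\sharp H$. Write $T^\sharp=\rho T_0$ with $T_0$ monic. The kernel of $T_0$ consists of generalised eigenfunctions of $H$. Hence $T_0$ is meromorphic at the endpoint, and so is $\rho^{-1}L\rho$.

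The latter operator preserves $T_0\mathcal U$, whose orders are bounded below and include all large integers. Apply Lemma 3.8 again, and choose $h_0,h_1\in T_0\mathcal U$ of orders $e_0,e_1$. The functions $\phi_i=\rho h_i$ belong to $\mathcal W$.

Let $x$ be $s$ minus its endpoint value. In this coordinate, the formula in Lemma 3.8 gives $Q\mu_\theta\rho^2\sim cx^{1-e_0-e_1}$ with $c\neq0$. Therefore

$$Q\mu_\theta\,(\phi_0\phi_1'-\phi_0'\phi_1)$$

has a non-zero limit. But this boundary form vanishes on the domain of a self-adjoint Sturm–Liouville operator with separated boundary conditions [20]. ∎

Put $J=s(I)$. Each finite end of $J$ is a critical value of $s$ or a limit as in Lemma 4.1. It is thus a root of every $Q_\theta$. Each $Q_\theta$ is concave and non-negative on $J$. Hence all $Q_\theta$ are positive multiples of one polynomial $Q$. Up to an affine change of variable, $(Q,\overline J)$ is

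$$(1,\mathbb R),\qquad(s,[0,\infty)),\qquad\text{or}\qquad(1-s^2,[-1,1]). \tag{4.2}$$

### 4.2. The drift

By Assumption 2.1 and (2.1), the real span of the generators contains a non-zero affine vector field $Y$. Let $L=Q\partial^2+\beta\partial$ be any generator, rescaled.

*Case 1: the span contains $\partial_s$.* Applying (2.1) to $\partial_s^2$ shows that $\kappa$ is affine. So $\beta$ is a polynomial of degree $d\le3$. Also $\mathcal W$ is a direct sum of spaces $e^{\sigma s}\mathcal P_\sigma$, where each $\mathcal P_\sigma$ consists of polynomials.

Suppose that $d\ge2$. The coefficient of $s^d$ in $L$ is a polynomial in $\partial$ with simple roots. Each $\sigma$ that occurs must be one of these roots, since otherwise $L$ raises every degree in $\mathcal P_\sigma$. So some $\mathcal P_\sigma$ has unbounded degrees. At a simple root, however, $L$ raises every large degree by $d-1$. This is impossible in a chain of finite-dimensional invariant spaces. Hence all drifts are affine.

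*Case 2: the span does not contain $\partial_s$.* It is then generated by $L$ and $Y=x\partial_x$, where $x$ is a translate of $s$. Applying (2.1) to $Y^2$ gives $\kappa=c/x+c_2/x^2$. Applying it to $[Y,L]$ shows that $Q\,(x\kappa)'=-c_2Q/x^2$ is affine. Since $Q$ has no double root, $c_2=0$. Thus

$$L=q_0\Big(\partial^2+\frac cx\partial\Big)+\big(q_1x\partial^2+b_0\partial\big)+\big(q_2x^2\partial^2+b_1x\partial\big). \tag{4.3}$$

If $q_0c=0$, all drifts are affine. Suppose that $q_0c\neq0$. Analyticity excludes $0$ from $J$, and (4.2) then gives $q_1\ne0$.

The three summands of (4.3) have distinct eigenvalues under commutation with $Y$, so each lies in $R$. Let $E=\{\sigma:x^\sigma\in\mathcal W\}$ be the set of eigenvalues of $Y$ on $\mathcal W$. It is infinite, since otherwise a fixed power of the first summand would annihilate $\mathcal W$.

The first two summands lower exponents by two and by one, and repeated lowering must terminate. So $E$ has two descriptions:

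- It is a union of progressions of step two, starting at $0$ or $1-c$.
- It is a union of progressions of step one, starting at $0$ or $1-b_0/q_1$.

One progression of step one is infinite. Hence $c$ is a non-zero even integer, and $E=2\mathbb N\cup(1-c+2\mathbb N)$.

If $c\ge2$, then $1-c$ is the least exponent, and $x^{1-c}$ is an eigenfunction of $L$ in its domain. It is non-constant and has one sign. This contradicts orthogonality to the constants.

If $c\le-2$, each of $0,2,\dots,-c$ starts a progression of step one. Hence $c=-2$ and $b_0=-q_1$. Rescaling $x$ so that the end of $J$ nearest to $0$ becomes $1$ gives the exceptional class.

### 4.3. The global coordinate

If $s$ has no critical point on $I$, the proof is complete. Otherwise, the analytic vector field $Y$, written in the variable $s$, vanishes at every critical value. Critical values are roots of $Q$, so this cannot happen in the exceptional case.

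In the affine cases there can be only one critical value $s_*$. Consecutive critical points have different values, so there is only one critical point. With the sign changing there, $u=\pm\sqrt{|s-s_*|}$ is an analytic coordinate on $I$. The generators become

$$(c_0+c_1u^2)\partial_u^2+(c_2/u+c_3u)\partial_u ,$$

and analyticity forces $c_2=0$. Both endpoints of $I$ correspond to the other end of $J$. We obtain the Ornstein–Uhlenbeck family if that end is infinite, and the Jacobi family if it is finite. This proves Theorem 2.6. ∎

## 5. Examples

### 5.1. The double well

Consider any model satisfying Assumptions 2.1 and 2.3 that contains an SDE on $\mathbb R$ with additive noise and non-affine drift. An example is

$$dX_t=(X_t-X_t^3)\,dt+\sqrt{2\theta}\,dW_t,\qquad\theta>0 .$$

In the list of Theorem 2.6, only the Ornstein–Uhlenbeck family has a constant-noise coordinate that covers $\mathbb R$. The exact dictionaries of our model that lie in the domains of its generators therefore have bounded dimension. By Proposition 2.4, every larger dictionary of smooth functions in those domains fails the matrix identity of [1] at some parameter value, at every lag.

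### 5.2. Exact models outside the Pearson class

For the exceptional class, (4.1) gives a triangular generator matrix that is linear in $\theta$, as the fast implementation in [1] requires. The function $x$ must be left out of the dictionary. The eigenfunctions are known exceptional polynomials; for $\epsilon=0$ they are Laguerre polynomials of type III [21].

Theorem 2.5 also covers models whose volatility changes shape. For a positive polynomial $Q=p_0+p_1x+p_2x^2$ on $\mathbb R$, let

$$\mathcal L=Q\partial^2+\Big(2p_1+(3p_2-p_0)x-\frac{4xQ}{1+x^2}\Big)\partial .$$

Substitution shows that this three-parameter model preserves the polynomials whose derivative is divisible by $1+x^2$, without raising degrees. For $Q=1$ it is gauge equivalent to the oscillator of [22].

### 5.3. Sharpness

*The operator $T$ cannot always be a function.* On $(0,\infty)$, let $Q=p_1x+p_2x^2$ with $p_1,p_2>0$. Fix an irrational $k$, and put $\ell=Q'+(k-1)Q/x$ and $\eta=1+x^k$. The model

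$$\mathcal L=Q\partial^2+(\ell-2Q\eta'/\eta)\partial$$

satisfies statement 2 of Theorem 2.5, with $T=\eta^{-1}\partial$ and $H=Q\partial^2+(Q'+\ell)\partial+\ell'$. Its gauge-invariant potential has a double pole at each of the infinitely many zeros of $\eta$ on the logarithmic Riemann surface. No gauge transformation makes its coefficients algebraic.

*No fixed dictionary size suffices.* On $(0,1)$, add small multiples of $x^2(1-x)\partial^2+(N-1)x^2\partial$ to $x(1-x)\partial^2+(1-2x)\partial$. As in [13], the polynomials of degree at most $N$ remain invariant. The model is stationary, but its volatilities are not proportional. It is therefore absent from the list in Theorem 2.6.

## 6. Discussion and conclusion

For analytic scalar SDEs whose parameters do more than rescale time, arbitrarily large exact dictionaries exist only in the presence of a polynomial structure. For stationary models, with dictionaries in the domain of the generator, this leaves three classical families and one exceptional class. For all other such models, an analysis of operator fitting with growing dictionaries must account for projection error. We have not estimated the bias that this error causes in the fitted parameters.

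Theorem 2.5 also derives the polynomial hypothesis of [12] from invariance alone. Whenever the diagonal coefficient of $H(\theta)$ on degree $j$ is not constant in $j$, that operator has polynomial eigenfunctions of all large degrees. By [12], it is then Darboux connected to a Bochner operator, through a transformation that may depend on $\theta$.

Three questions remain open. The first is whether analyticity can be weakened to smoothness. The second is the classification of models with one exact dictionary of a given size. The third is the case of higher dimensions, where we expect the growth of the operator algebra to remain a useful invariant.
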